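# Sharp Converse Stability of Well-posed Two-stage Stochastic Linear Programs with Full Random Recourse and Bounded Support

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stability theorems bound the change in the optimal value of a two-stage stochastic linear program by a Fortet–Mourier distance between distributions. We ask whether this bound can be reversed. We consider all programs with full random recourse, of any size, whose second-stage data are affine in $\xi\in[0,1]^s$, have norm at most one, and stay at distance at least $\kappa$ from ill-posedness. Here $s$ is fixed, and $\kappa$ is fixed below a small absolute constant. For two distributions at Wasserstein distance $\varepsilon$, the largest change of the optimal value over this class lies between constant multiples of $\varepsilon/\log(2+1/\varepsilon)$ and $\varepsilon$, and both orders occur. We identify the largest change with a transshipment distance defined by a cut norm. The identification holds up to constants when the second-stage variables may lie in any polyhedral cone, and up to a doubly logarithmic factor for the nonnegative orthant. Finally, for $s=2$ and a bounded density, the expected worst-case error of the sample average approximation over the class has exact order $N^{-1/2}$, although the Wasserstein error can have order $(\log N/N)^{1/2}$.

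**KEYWORDS**

stochastic programming; full random recourse; distance to ill-posedness; Fortet–Mourier metric; cut norm; empirical approximation

## 1. Introduction

In a stochastic program with recourse, one decision is made before the random data are observed and a correction is made afterwards [1]. To solve such a program one nearly always replaces the distribution $P$ of the data by a simpler distribution $Q$. Quantitative stability theory bounds the resulting error by a probability metric, and $Q$ is often chosen to make that metric small. It is therefore of interest to know whether the metric measures more than the programs can detect.

We consider the problem
$$
v(P)=\min_{x\in X}\ \langle \bar c,x\rangle+\mathbb E_P[\Phi(x,\xi)], \tag{1}
$$
where
$$
\Phi(x,\xi)=\inf\{\langle q(\xi),y\rangle: W(\xi)y=h(\xi)-T(\xi)x,\ y\in Y\}. \tag{2}
$$
The set $X$ is nonempty and compact, $\xi$ takes values in $\Xi=[0,1]^s$, and $q,W,h,T$ are affine in $\xi$. The standard model has $Y=\mathbb R^m_+$. We also treat arbitrary polyhedral cones $Y$.

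For fixed recourse, Römisch and Schultz [2] proved stability in the Wasserstein metric. Rachev and Römisch [3] started from the minimal information metric of a given problem and bounded it by a Fortet–Mourier metric. Römisch and Wets [4] and Han and Chen [5] obtained estimates for random recourse matrices. Jiang and Chen [6] based such estimates on the distance of the data of (2) to primal or dual infeasibility, that is, on Renegar's distance to ill-posedness [7]. When this distance is bounded below, their Theorem 3.10 gives Lipschitz stability in a Fortet–Mourier metric, with a constant that does not involve the size of (2). More recently, Henrion and Römisch [8] and Peyrousset and Tran [9] have advocated distances adapted to an individual problem.

These stability results are upper bounds. The size-free estimate of [6] suggests a converse question, which we have not found in the literature: *which probability metric is generated by the well-posed programs themselves?*

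Call (1)–(2) **$\kappa$-well-posed** if, for every $(x,\xi)\in X\times\Xi$, the data $(W(\xi),h(\xi)-T(\xi)x,q(\xi))$ have norm at most $1$ and distance to ill-posedness at least $\kappa$. Put
$$
\mathbb D_\kappa(P,Q)=\sup|v(P)-v(Q)|,
$$
where the supremum runs over all $\kappa$-well-posed standard models of all sizes. Let $\widehat{\mathbb D}_\kappa$ be the same supremum with all polyhedral cones allowed. On $\Xi$, every Fortet–Mourier metric is equivalent to the Wasserstein metric $\zeta_1$. For $\kappa$ below an absolute constant, we prove
$$
\frac{c\,\zeta_1}{\log(2+1/\zeta_1)}\le \mathbb D_\kappa\le\widehat{\mathbb D}_\kappa\le C\kappa^{-4}\zeta_1,
$$
and show that neither order in $\zeta_1$ can be improved. We also find a cut-norm transshipment distance that is equivalent to $\widehat{\mathbb D}_\kappa$ and determines $\mathbb D_\kappa$ up to a doubly logarithmic factor.

The proofs describe recourse functions by a one-sided version of the Schur multiplier criterion for operator Lipschitz functions [10]. Logarithmic losses from summing over scales are familiar in that subject [11]. To pass from a function back to a linear program we factorize a slack matrix, in the spirit of Yannakakis [12]. To make the program well-posed independently of its size we use Kashin's subspaces [13] and the associated representations with uniformly small coefficients [14].

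The difference between $\mathbb D_\kappa$ and $\zeta_1$ is visible in the sample average approximation (SAA). For the uniform distribution on the square and its empirical measure $P_N$, Ajtai, Komlós and Tusnády [15] showed that $\mathbb E\,\zeta_1(P_N,P)$ has order $(\log N/N)^{1/2}$. We prove that $\mathbb E\,\mathbb D_\kappa(P_N,P)$ has order $N^{-1/2}$ for every bounded density on the square.

Vectors carry the Euclidean norm and matrices the spectral norm. We write $(P-Q)f=\mathbb E_Pf-\mathbb E_Qf$, so that $\zeta_1(P,Q)$ is the supremum of $(P-Q)f$ over $1$-Lipschitz functions. The letters $c,C$ denote positive constants that depend only on $s$ and may change from line to line. Always $0<\kappa\le1$.

Section 2 studies value functions of well-posed linear programs. Section 3 proves the converse stability theorems, Section 4 treats the SAA method, and Section 5 concludes.

## 2. Prerequisites on parametric linear programs

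For a polyhedral cone $Y$ with dual cone $Y^*$ and data $\Upsilon=(W,h,q)$, consider the dual pair
$$
\min\{\langle q,y\rangle:Wy=h,\ y\in Y\},\qquad \max\{\langle h,\pi\rangle:q-W^T\pi\in Y^*\}. \tag{3}
$$
Let $\operatorname{val}(\Upsilon)$ be the primal value and $\|\Upsilon\|=\max\{\|W\|,\|h\|,\|q\|\}$. The distance to ill-posedness $\rho(\Upsilon)$ is the distance from $\Upsilon$ to the set of data for which one of the two problems is infeasible. All three quantities are positively homogeneous in $\Upsilon$.

The first two lemmas are known in substance [6,7,17]. We include their short proofs.

**Lemma 2.1.** *If $\|\Upsilon\|\le1$ and $\rho(\Upsilon)\ge\kappa$, all primal and dual optimal solutions have norm at most $\kappa^{-2}$.*

**Proof.** Let $y,\pi$ be optimal, with common value $\nu$. If $\max\{1,\nu\}<t<\kappa\|y\|$, the data
$$(W-hy^T/\|y\|^2,\ h,\ q-ty/\|y\|^2)$$
are dual infeasible and at distance less than $\kappa$ from $\Upsilon$. Hence $\kappa\|y\|\le\max\{1,\nu\}$. In the same way, the data $(W-\pi q^T/\|\pi\|^2,\ h+t\pi/\|\pi\|^2,\ q)$ give $\kappa\|\pi\|\le\max\{1,-\nu\}$. One of $y,\pi$ therefore has norm at most $1/\kappa$. Thus $|\nu|\le1/\kappa$, and both bounds follow. $\square$

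**Lemma 2.2.** *We have $\rho(\Upsilon)\ge1/(K+1)$ if the following conditions hold:*

*(a) $\|y\|\le K\max\{\|Wy\|,\langle q,y\rangle\}$ for all $y\in Y$;*

*(b) for each $d$ with $\|d\|\le1$, some $y\in Y$ satisfies $Wy=h+d$ and $\|y\|\le K$.*

**Proof.** If $\Upsilon'$ is dual infeasible, Farkas' lemma gives a unit vector $y\in Y$ with $W'y=0$ and $\langle q',y\rangle<0$. Then (a) yields $1\le K\|\Upsilon-\Upsilon'\|$.

If $\Upsilon'$ is primal infeasible, some unit vector $\pi$ satisfies $\langle\pi,W'y\rangle\le0<\langle\pi,h'\rangle$ for all $y\in Y$. Taking $d=\pi$ in (b) gives $1=\langle\pi,Wy-h\rangle\le(K+1)\|\Upsilon-\Upsilon'\|$. $\square$

Let $\widehat{\mathcal R}_\kappa$ consist of the functions $\xi\mapsto\operatorname{val}(\Upsilon(\xi))$, where $\Upsilon(\cdot)$ is affine and satisfies $\|\Upsilon\|\le1$ and $\rho(\Upsilon)\ge\kappa$ on $\Xi$. Let $\mathcal R_\kappa$ be the subclass in which $Y$ is a nonnegative orthant. For example, Lemma 2.2 shows that $\xi_i=\min\{\xi_iy:y=1,\ y\ge0\}$ belongs to $\mathcal R_{1/3}$.

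**Definition 2.3.** A *slope kernel* of $f:A\to\mathbb R$, where $A\subset\mathbb R^s$, is a map $B:A\times A\to\mathbb R^s$ whose *gap*
$$
G(a,b)=\langle B(a,b),b-a\rangle-f(b)+f(a)
$$
is nonnegative. For a scalar or vector kernel $B$, we write $\|B\|_S\le K$ if each coordinate has the form $B_i(a,b)=\langle u_i(a),v_i(b)\rangle$, where $u_i,v_i$ are Borel maps into a finite-dimensional Euclidean space and $\|u_i\|^2,\|v_i\|^2\le K$.

These are the usual Schur multiplier bounds. They add under sums and multiply under pointwise products, by concatenation and tensor products of the factors. If $\|B\|_S\le K$, then $f$ is $\sqrt sK$-Lipschitz, and $-B(b,a)$ is a slope kernel of $-f$ with the same bound.

**Proposition 2.4.** *Every $\Phi\in\widehat{\mathcal R}_\kappa$ has a slope kernel on $\Xi$ with $\|B\|_S\le6\kappa^{-4}$.*

**Proof.** The solution maps are semialgebraic, so they have Borel selections $y_\xi,\pi_\xi$. The Lagrangian
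$$\langle q(\xi),y_a\rangle+\langle\pi_b,h(\xi)-W(\xi)y_a\rangle$$
is affine in $\xi$. It equals $\Phi(a)$ at $\xi=a$ and is at least $\Phi(b)$ at $\xi=b$. Its gradient
$$
B_i(a,b)=\langle q_i,y_a\rangle+\langle\pi_b,h_i\rangle-\langle\pi_b,W_iy_a\rangle
$$
is therefore a slope kernel. Here $(W_i,h_i,q_i)=\Upsilon(e_i)-\Upsilon(0)$ has norm at most $2$. Lemma 2.1 gives the bound. $\square$

To reverse this proposition for standard models, we need a way to make a program well-posed without a loss depending on its size.

**Lemma 2.5.** *There is an absolute constant $K\ge1$ with the following property. For every $k$ there are linear maps $F,H:\mathbb R^{3k+1}\to\mathbb R^k$ and a linear functional $L$ with positive coefficients, all of norm at most $\sqrt2$, such that:*

*(i) $\|w\|\le K(\|Hw\|+L(w))$ for all $w\ge0$;*

*(ii) for each $d=(d_1,d_2)$, some $w\ge0$ satisfies $Fw=d_1$, $Hw=d_2$ and $\|w\|,L(w)\le K\|d\|$.*

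**Proof.** Put $n=3k$. By Kashin's theorem ([13]; see [18, Chapter 6]), there is an absolute $K_0\ge1$ such that
$$
\|z\|\le K_0n^{-1/2}\|z\|_1 \tag{4}
$$
holds throughout a uniformly random $2k$-dimensional subspace of $\mathbb R^n$ with probability greater than $1/2$. Hence some orthogonal matrix, split into three $k\times n$ blocks $U_1,U_2,U_3$, satisfies (4) on both $\ker U_2$ and $\ker U_3$. With $e=n^{-1/2}(1,\dots,1)$ and $w=(z,\tau)$, set
$$
Fw=U_1(z-\tau e),\qquad Hw=U_2(z-\tau e),\qquad L(w)=\langle e,z\rangle+\tau.
$$

Let $w\ge0$, and let $z'$ be the projection of $z$ onto $\ker U_2$. Then $\|z-z'\|\le\|Hw\|+\tau$, and (4) gives $\|z'\|\le K_0(\langle e,z\rangle+\|z-z'\|)$. This proves (i) with $K=3K_0$.

For (ii), restrict the functional $\langle U_1^Td_1+U_2^Td_2,\cdot\rangle$ to $\ker U_3$. By (4) and the Hahn–Banach theorem, it has an extension $\langle t,\cdot\rangle$ with $\|t\|_\infty\le K_0n^{-1/2}\|d\|$. Then $U_1t=d_1$ and $U_2t=d_2$. Take $\tau=K_0\|d\|$ and $z=\tau e+t$. $\square$

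**Theorem 2.6.** *There are absolute constants $\kappa_1,\lambda_1>0$ with the following property. Let $Y$ be a nonnegative orthant, let $R\ge1$, and let $\Upsilon(\cdot)$ be affine with $\|\Upsilon\|\le R$ on $\Xi$. Suppose that at each point of $A\subset\Xi$ both problems (3) have optimal solutions of norm at most $R$. Then some $\Phi\in\mathcal R_{\kappa_1}$ equals $\lambda_1R^{-3}\operatorname{val}(\Upsilon(\cdot))$ on $A$.*

**Proof.** Passing to $(W/R,h/R^2,q/R^2)$ reduces the claim to $R=1$. Let $W$ be $r\times m$. Take $(F,H,L)$ and $(F',H',L')$ from Lemma 2.5 for $k=m$ and $k=r$, respectively. In the variables $y,w,w',\sigma\ge0$, consider
$$
\begin{aligned}
\min\quad&\langle q(\xi),y\rangle+2KL'(w')\\
\text{s.t.}\quad&W(\xi)y+F'w'=h(\xi),\quad H'w'=0,\\
&y-Fw=0,\quad Hw=0,\quad L(w)+\sigma=K+1.
\end{aligned} \tag{5}
$$

Let $\xi\in A$, and let $\pi$ be an optimal dual solution of (3) with $\|\pi\|\le1$. At every feasible point of (5), Lemma 2.5(i) gives
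$$
\langle q,y\rangle\ge\langle\pi,h\rangle-\|F'w'\|\ge\operatorname{val}(\Upsilon(\xi))-2KL'(w').
$$
By Lemma 2.5(ii), an optimal $y$ with $\|y\|\le1$ extends to a feasible point with $w'=0$. So (5) has value $\operatorname{val}(\Upsilon(\xi))$.

We now check the conditions of Lemma 2.2 at every $\xi\in\Xi$. Suppose that, at a nonnegative point, the objective and the norms of the five left-hand sides are at most $t$. We obtain successively
$$
L(w),\sigma\le t,\quad \|w\|\le2Kt,\quad\|y\|\le4Kt,\quad L'(w')\le3t,\quad\|w'\|\le4Kt.
$$
This gives (a).

For (b), let $(d_1,\dots,d_5)$ have norm at most $1$. Take $y=0$, and use Lemma 2.5(ii) to solve
$$(F'w',H'w')=(h+d_1,d_2),\qquad (Fw,Hw)=(-d_3,d_4).$$
Then $\sigma=K+1+d_5-L(w)$ is nonnegative, and all variables are bounded by an absolute constant.

The data of (5) are also bounded by an absolute constant. Dividing them by it completes the proof. $\square$

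**Theorem 2.7.** *There are an absolute constant $\kappa_0\in(0,1/3]$ and a constant $\lambda_0=\lambda_0(s)>0$ with the following properties. Let $A\subset\Xi$ be finite. Suppose that $f:A\to\mathbb R$ satisfies $|f|\le K$ and has a slope kernel with $\|B\|_S\le K$.*

*(i) Some $\Phi\in\widehat{\mathcal R}_{\kappa_0}$ equals $\lambda_0f/K$ on $A$.*

*(ii) If also $G(a,b)=\langle\alpha(a),\beta(b)\rangle$ with entrywise nonnegative vectors satisfying $\|\alpha\|^2,\|\beta\|^2\le K$, then $\Phi$ can be taken in $\mathcal R_{\kappa_0}$.*

**Proof.** By scaling, it suffices to take $K=1/(2s+2)$ and realize an absolute positive multiple of $f$. Define
$$
U(a)=\big(1,f(a),(u_i(a))_i,(a_iu_i(a))_i,\alpha(a)\big),\qquad V(b)=(v_i(b))_i,
$$
omitting the last block of $U$ in case (i). For a vector $z=(z_0,z_1,(z_i')_i,(z_i'')_i,z_\alpha)$ with the same blocks, put $M(\xi)z=(\xi_iz_i'-z_i'')_i$. Then $\|U\|,\|V\|,\|M\|\le\sqrt2$, and for $a,b\in A$,
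$$
M(b)U(b)=0,\qquad f(a)+\langle V(b),M(b)U(a)\rangle=f(b)+G(a,b). \tag{6}
$$

(i) On the polyhedral cone
$$
Y=\operatorname{cone}\{U(a):a\in A\}\times\{(d,t):t\ge\langle V(b),d\rangle\text{ for all }b\in A\},
$$
minimize $z_1+t$ subject to $z_0=1$ and $d-M(\xi)z=0$. At $\xi=b\in A$, (6) shows that the value is $f(b)$, attained at $(U(b),0,0)$.

On $Y$ we have $\|z\|\le\sqrt2z_0$ and $-\sqrt2\|d\|\le t\le(z_1+t)+\|z\|$. This gives condition (a) of Lemma 2.2 with an absolute constant. For (b), take $z$ to be the required multiple of any $U(a)$, solve for $d$, and take the least admissible $t$. Finally, normalize the data.

(ii) Let $\Pi$ be the orthogonal projection onto $\{U(a):a\in A\}^\perp$, and consider
$$
\min\{z_1:\ z_0=1,\ M(\xi)z=0,\ \Pi z=0,\ z_\alpha\ge0\}.
$$
At $\xi=b\in A$, the point $U(b)$ is feasible with value $f(b)$. Define $\omega$ by
$$
\langle\omega,z\rangle=z_1+\langle V(b),M(b)z\rangle-f(b)z_0-\langle\beta(b),z_\alpha\rangle.
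$$
By (6), $\Pi\omega=\omega$. Since $\beta(b)\ge0$, the multiplier $(f(b),-V(b),\omega)$ is dual feasible, also with value $f(b)$. The data and both optimal solutions are bounded by an absolute constant. This remains true after splitting the free variables into positive and negative parts, so Theorem 2.6 applies. $\square$

## 3. Converse stability of two-stage programs with full random recourse

In a $\kappa$-well-posed problem, each $\Phi(x,\cdot)$ belongs to the corresponding class of Section 2. Since $X$ may be a singleton,
$$
\mathbb D_\kappa(P,Q)=\sup_{\Phi\in\mathcal R_\kappa}|(P-Q)\Phi|,\qquad
\widehat{\mathbb D}_\kappa(P,Q)=\sup_{\Phi\in\widehat{\mathcal R}_\kappa}|(P-Q)\Phi|. \tag{7}
$$
Thus both are pseudo metrics with $\zeta$-structure, and both increase as $\kappa$ decreases.

**Definition 3.1.** A *flow* from $Q$ to $P$ is a finite nonnegative measure $\gamma$ on $\Xi\times\Xi$ whose second marginal minus its first marginal is $P-Q$. The *cut transshipment distance* is
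$$
\zeta_\square(P,Q)=\inf_\gamma\ \sup_{S,S'}\Big\|\int_{S\times S'}(b-a)\,d\gamma(a,b)\Big\|,
$$
where $\gamma$ runs over flows and $S,S'$ over Borel subsets of $\Xi$.

Reversing and adding flows shows that $\zeta_\square$ is a pseudo metric. Couplings are flows, so $\zeta_\square\le\zeta_1$. Opposite displacements can cancel in $\zeta_\square$, as they do in barycentric transport costs [19]. Here the cancellation is tested on every rectangle.

**Theorem 3.2.** *Let $\kappa\le\kappa_0$. For all probability measures $P,Q$ on $\Xi$,*
$$
c\,\zeta_\square(P,Q)\le\widehat{\mathbb D}_\kappa(P,Q)\le C\kappa^{-4}\zeta_\square(P,Q).
$$

**Proof.** Grothendieck's inequality in cut-norm form [20] states that, for a finitely supported signed measure $\mu$ on a product and a scalar kernel with $\|B\|_S\le K$,
$$
\Big|\int B\,d\mu\Big|\le4K_GK\sup_{S,S'}|\mu(S\times S')|,
$$
where $K_G$ is absolute. Uniform approximation of the factors by simple functions extends it to all finite signed measures. For a flow $\gamma$ and the kernel of Proposition 2.4,
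$$
(P-Q)\Phi=\int(\Phi(b)-\Phi(a))\,d\gamma\le\sum_i\int B_i(a,b)(b_i-a_i)\,d\gamma.
$$
Apply Grothendieck's inequality to each term, and repeat for $-\Phi$. This proves the upper bound.

Both pseudo metrics are now continuous with respect to $\zeta_1$. For the lower bound we may therefore assume that $P,Q$ are supported on a finite set $A$. Let $\mathcal B$ be the convex hull of the kernels $z\mathbf 1_S(a)\mathbf 1_{S'}(b)$ with $\|z\|\le1$ and $S,S'\subset A$. It is compact, and its members satisfy $\|B\|_S\le1$. Restricting to flows on $A\times A$ and using the minimax theorem, we get
$$
\zeta_\square(P,Q)\le\max_{B\in\mathcal B}\ \inf_\gamma\sum_{a,b}\gamma(a,b)\langle B(a,b),b-a\rangle.
$$
For a maximizing $B$, the inner problem is a minimum-cost flow problem with finite value. Linear programming duality gives $f:A\to\mathbb R$ with
$$
f(b)-f(a)\le\langle B(a,b),b-a\rangle,\qquad (P-Q)f\ge\zeta_\square(P,Q).
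$$
After subtracting a constant, $|f|\le\sqrt s$. Theorem 2.7(i) and (7) finish the proof. $\square$

For standard models we must also factorize the gap nonnegatively. This is done in the next lemma.

**Lemma 3.3.** *Let $n\ge1$ and $f:\Xi\to\mathbb R$ with $f(0)=0$. There is $\Phi\in\mathcal R_{\kappa_0}$ with $\sup_\Xi|\Phi-\lambda f|\le C2^{-n}$ in each of the following cases:*

*(i) $f$ is $1$-Lipschitz and $\lambda=c/n$;*

*(ii) $f$ has a slope kernel with $\|B\|_S\le1$ and $\lambda=c/\log(n+1)$.*

**Proof.** Partition $\Xi$ into dyadic cubes of level $k$, that is, of side $2^{-k}$. Let $p_ka$ be the centre of the cube containing $a$. Put $\chi_k(a,b)=1$ if the closures of the cubes containing $a$ and $b$ meet, and $\chi_k(a,b)=0$ otherwise. For $a\ne b$, let $k(a,b)$ be the first $k$ with $\chi_k(a,b)=0$.

If $k(a,b)=k$, there is a signed coordinate vector $E_k(a,b)$, depending only on the two cubes of level $k$, such that
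$$
\langle E_k(a,b),b-a\rangle\ge2^{-k},\qquad\|b-a\|\le4\sqrt s\,2^{-k}. \tag{8}
$$
Set $E_k=0$ on all other pairs. As matrices indexed by cubes, $\chi_k$ and the coordinates of $E_k$ have at most $6^s$ nonzero entries in each row. Factoring them into rows and unit vectors gives $\|\chi_k\|_S,\|E_k\|_S\le C$.

Let $\eta=1/(5s)$. Obtain $m(k)$ by taking the least integer power of $1+\eta$ that is at least $(1+\eta)k$, and rounding it up to an integer. Then
$$
k+\eta k\le m(k)\le k+\frac{k}{2s}+1. \tag{9}
$$
The sequence $m(k)$ is nondecreasing and takes at most $C\log(n+1)$ values for $k\le n+2$.

Let $A=p_n\Xi$. Distinct points of $A$ have $k(a,b)\le n+2$. We construct a slope kernel $B'$ of $f$ on $A$ that vanishes on the diagonal.

In case (i), take $B'=4\sqrt s\sum_{k\le n+2}E_k$. This is a slope kernel by (8), and $\|B'\|_S\le Cn$.

In case (ii), write $k=k(a,b)$ and $m=m(k)$, and take
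$$
B'(a,b)=B(p_ma,p_mb)+2s\,2^{k-m}E_k(a,b).
$$
Since $f$ is $\sqrt s$-Lipschitz and $\|B(\cdot,\cdot)\|\le\sqrt s$,
$$
f(b)-f(a)\le\langle B(p_ma,p_mb),b-a\rangle+2s\,2^{-m}.
$$
By (8), $B'$ is a slope kernel. An interval $k_1\le k\le k_2$ on which $m(k)=m$ contributes $(\chi_{k_1-1}-\chi_{k_2})B(p_m\cdot,p_m\cdot)$ to the first term of $B'$, and this has Schur bound $C$. The second term has Schur bound $C\sum_k2^{-\eta k}$. Hence $\|B'\|_S\le C\log(n+1)$.

In both cases, split the pairs with $k(a,b)=k$ into rectangles $S\times S'$, where $S,S'$ are the nonempty intersections of $A$ with cubes of level $m(k)$. On such a rectangle $B'$ is constant. Its gap therefore has the form $\varphi(a)+\psi(b)$, with values in $[0,t_k]$ for $t_k=C2^{-k}$. Normalize $\min_S\varphi=0$. Then $\varphi$ and $\psi$ both take values in $[0,t_k]$. The gap on this rectangle is the inner product of the nonnegative vectors
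$$
\mathbf 1_S(a)\big(\varphi(a)t_k^{-1/2},\,t_k^{1/2}\big),\qquad
\mathbf 1_{S'}(b)\big(t_k^{1/2},\,\psi(b)t_k^{-1/2}\big),
$$
whose squared norms are at most $2t_k$.

By (9), a given point occurs in at most $C2^{k/2}$ rectangles of order $k$. Concatenating over all rectangles gives a nonnegative factorization of the gap with squared norms at most $C\sum_k2^{-k/2}\le C$.

Theorem 2.7(ii) now gives $\Phi\in\mathcal R_{\kappa_0}$ with $\Phi=\lambda f$ on $A$. Both functions are $C$-Lipschitz, so they differ by at most $C2^{-n}$ on $\Xi$. $\square$

**Theorem 3.4.** *Let $\kappa\le\kappa_0$, and let $P\ne Q$ be probability measures on $\Xi$. With all distances evaluated at $(P,Q)$,*
$$
c\max\Big\{\frac{\zeta_1}{\log(2+1/\zeta_1)},\ \frac{\zeta_\square}{\log\log(3+1/\zeta_\square)}\Big\}
\le\mathbb D_\kappa\le C\kappa^{-4}\zeta_\square\le C\kappa^{-4}\zeta_1.
$$

**Proof.** The upper bounds follow from Theorem 3.2. Let $f$ be as in Lemma 3.3, with $\varepsilon=|(P-Q)f|>0$. Then
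$$\mathbb D_\kappa\ge\lambda\varepsilon-C2^{-n}.$$
Take $n=\lceil2\log_2(2+1/\varepsilon)\rceil+n_0$. In both cases $\lambda\ge c/n$, while $n2^{-n}\le C2^{-n_0/2}\varepsilon$. For sufficiently large $n_0=n_0(s)$, we obtain $\mathbb D_\kappa\ge\lambda\varepsilon/2$.

In case (i) we can choose $f$ with $\varepsilon=\zeta_1$. In case (ii), Theorem 3.2 and Proposition 2.4, both applied with $\kappa_0$, supply $f$ with $\varepsilon\ge c\zeta_\square$. These choices give the two lower bounds. $\square$

**Remark 1.** The lower bounds also apply to decisions. Let $\Phi\in\mathcal R_{\kappa_0}$ have data $(W,h,q)$, and suppose $\Delta=(P-Q)\Phi\ne0$. Take $X=[1/2,1]$, right-hand side $xh(\xi)$, and $\bar c=-(\mathbb E_P\Phi+\mathbb E_Q\Phi)/2$. This problem is $\kappa_0/2$-well-posed. Its objective is $x\Delta/2$ under $P$ and $-x\Delta/2$ under $Q$. The decision that is optimal for $Q$ therefore loses $|\Delta|/4$ under $P$.

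The linear upper bound in $\zeta_1$ is attained in order by any two Dirac measures, because the coordinate functions belong to $\mathcal R_{1/3}$. The logarithmic lower bound is attained as well.

**Theorem 3.5.** *For each $0<\varepsilon\le6^{-4}$ there are finitely supported probability measures $P,Q$ on $\Xi$ such that $\zeta_1(P,Q)=\varepsilon$ and, for every $\kappa\le\kappa_0$,*
$$
\mathbb D_\kappa(P,Q)\le\widehat{\mathbb D}_\kappa(P,Q)\le\frac{C\kappa^{-4}\varepsilon}{\log(1/\varepsilon)}.
$$

**Proof.** We work on the first coordinate axis. For $\omega\in\{0,1\}^n$, put
$$
a_\omega=\sum_{k=1}^n\omega_k3^{-k},\qquad g_\omega=\sum_{k=1}^n(-1)^k\omega_k3^{-k},\qquad i_\omega=\sum_{k=1}^n\omega_k2^{n-k}.
$$
Suppose $\omega,\omega'$ first differ at position $k$, with $\omega_k=0$. Both $a_{\omega'}-a_\omega$ and $(-1)^k(g_{\omega'}-g_\omega)$ lie in $[\tfrac12 3^{-k},\tfrac32 3^{-k}]$. Also $0<i_{\omega'}-i_\omega<2^{n-k+1}$. In particular,
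$$
\frac13\le(-1)^k\frac{g_{\omega'}-g_\omega}{a_{\omega'}-a_\omega}\le3. \tag{10}
$$

Define matrices with zero diagonal by
$$
H(\omega,\omega')=\frac1{i_{\omega'}-i_\omega},\qquad R(\omega,\omega')=(-1)^k2^{k-n},
$$
where $k$ is the first position of disagreement. Hilbert's inequality [21] gives $\|H\|\le\pi$.

Let $M_k$ be the projection that averages over the last $n-k$ digits, and let $M_{-1}=0$. Then
$$R=\sum_{k=1}^n(-1)^k(2M_{k-1}-M_k).$$
On the range of $M_j-M_{j-1}$, the operator $2M_{k-1}-M_k$ equals $0$, $-1$ or $1$ according as $k<j$, $k=j$ or $k>j$. Hence $\|R\|\le2$ and $\|2H+R\|\le9$.

Off the diagonal, $2|H|>|R|$, and $H$ has the sign of $a_{\omega'}-a_\omega$. Therefore
$$
\gamma(\omega,\omega')=\frac{(2H+R)(\omega,\omega')}{a_{\omega'}-a_\omega}>0\qquad(\omega\ne\omega').
$$
Place this mass at $(a_\omega,a_{\omega'})$. The total mass $Z$ is at most $4^n\cdot6\cdot3^n$. Let $Q$ and $P$ be the first and second marginals of $\gamma/Z$.

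If $f$ has a slope kernel with $\|B\|_S\le K$, then
$$
(P-Q)f\le\frac1Z\sum_{\omega,\omega'}(2H+R)(\omega,\omega')\langle u_1(a_\omega),v_1(a_{\omega'})\rangle\le\frac{9K2^n}{Z}.
$$
Proposition 2.4 gives $\widehat{\mathbb D}_\kappa(P,Q)\le54\kappa^{-4}2^n/Z$.

By (10), $a_\omega\mapsto g_\omega$ extends to a $3$-Lipschitz function $g$ on $\Xi$. Its divided differences are symmetric, so the antisymmetric matrix $H$ contributes nothing to $(P-Q)g$. Thus
$$
(P-Q)g\ge\frac1{3Z}\sum_{\omega,\omega'}|R(\omega,\omega')|=\frac{n2^n}{3Z}.
$$
It follows that
$$
\zeta_1(P,Q)\ge6^{-n-3},\qquad\widehat{\mathbb D}_\kappa(P,Q)\le486\kappa^{-4}\zeta_1(P,Q)/n.
$$

Choose the largest $n$ with $6^{-n-3}\ge\varepsilon$. Then $n\ge c\log(1/\varepsilon)$. Replace $Q$ by $P+t(Q-P)$, where $t=\varepsilon/\zeta_1(P,Q)\le1$. This multiplies both distances by $t$ and proves the claim. $\square$

## 4. Empirical approximation in the plane

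In this section $s=2$, and $P_N$ is the empirical measure of $N$ independent samples from $P$. The random variable $\mathbb D_\kappa(P_N,P)$ is the largest SAA error over all $\kappa$-well-posed standard models, including models chosen after the sample is seen. Both it and $\widehat{\mathbb D}_\kappa(P_N,P)$ are continuous in the sample, and hence measurable.

The main step is an adaptive approximation of the kind studied in tree approximation [16]. All $L^2$ norms below refer to Lebesgue measure.

**Lemma 4.1.** *Let $f:[0,1]^2\to\mathbb R$ have a slope kernel with $\|B\|_S\le1$. There are nested partitions $\mathcal A_0=\{\Xi\},\mathcal A_1,\dots$ into finitely many dyadic squares, and functions $f_j$ that are polynomials of degree at most two on each square of $\mathcal A_j$, such that*
$$
\sup_\Xi|f-f_j|\le C2^{-j},\qquad\sum_j4^{-j}\,\#\mathcal A_j\le C,\qquad\sum_j4^j\|f_{j+1}-f_j\|_{L^2}^2\le C. \tag{11}
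$$

**Proof.** *Step 1: extension.* Put $\theta(t)=t_+-(t-1)_+$ and $\sigma(t)=\mathbf 1_{t>0}+\mathbf 1_{t>1}$. The subgradient inequalities for the two convex parts of $\theta$ give
$$
|\theta(t')-\theta(t)-\mathbf 1_{(0,1]}(t')(t'-t)|\le(\sigma(t')-\sigma(t))(t'-t).
$$
Apply $\theta$ coordinatewise. The extension $f\circ\theta$ then has the slope kernel
$$B_i(\theta a,\theta b)\mathbf 1_{(0,1]}(b_i)+\sigma(b_i)-\sigma(a_i).$$
We may thus assume that $f$ and its kernel are defined on $[-3,4]^2$. Write $u=(u_1,u_2)$ and $v=(v_1,v_2)$ for the factors, put $w=(u,v)$, and let $G$ be the gap. Then $\|w\|\le C$.

*Step 2: a summable energy.* For a square $S$, a subscript $S$ on a function denotes its mean over $S$. Let $\Pi_S^d$ be the $L^2(S)$ projection onto polynomials of degree at most $d$. For $d\le4$,
$$
\sup_S|\Pi_S^d\varphi|\le\frac C{|S|}\int_S|\varphi|. \tag{12}
$$
For a dyadic square $J\subset\Xi$ of side $\ell_J$, let $J^*$ be the concentric square of side $7\ell_J$. Define
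$$
\begin{aligned}
e_J={}&\|\Pi_J^4w-w_J\|_{L^2(J)}^2+\|\Pi_{J^*}^2w-w_{J^*}\|_{L^2(J^*)}^2\\
&+\sum_{I\text{ child of }J}|I|\,\|w_I-w_J\|^2+\ell_J^{-3}\iint_{J^*\times J^*}G.
\end{aligned}
$$
Since $G(a,b)\le C\|b-a\|$, we have $e_J\le C\ell_J^2$. We claim that
$$
\sum_Je_J\le C_0 \tag{13}
$$
for an absolute constant $C_0$.

For each of the first two terms, choose orthonormal bases of the mean-zero polynomials on the relevant squares, and extend them by zero. A basis function of level $k$ has inner product $O(4^{-j})$ with each of the $O(4^j)$ functions of level $k+j$ supported inside its square. Its inner product is $O(2^{-j})$ with each of the $O(2^j)$ functions whose squares meet its boundary, and zero with the rest. Each finer square meets only $O(1)$ squares of level $k$. So the block of the Gram matrix between these levels has norm $O(2^{-j/2})$. The whole Gram matrix is therefore bounded, and these terms sum to at most $C\|w\|_{L^2}^2$.

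The third terms are summable by orthogonality of martingale differences.

Since $G\ge0$, the fourth terms sum to at most $C\iint G(a,b)\|b-a\|^{-3}\,da\,db$, with $a,b\in[-3,4]^2$. On $\{\|b-a\|>\delta\}$ the contribution of $f(a)-f(b)$ vanishes by antisymmetry. What remains is
$$
\sum_i\iint_{\|b-a\|>\delta}\langle u_i(a),v_i(b)\rangle\frac{b_i-a_i}{\|b-a\|^3}\,da\,db.
$$
This is at most $C$, because the truncated Riesz transforms are bounded on $L^2(\mathbb R^2)$ uniformly in $\delta$ [22, Chapter II]. Letting $\delta\downarrow0$ proves (13).

*Step 3: a local estimate.* Fix $J$, with side $\ell$ and centre $z$. For $a\in J$, the function
$$
b\mapsto(7\ell)^{-2}\big(1+12(7\ell)^{-2}\langle a-z,b-z\rangle\big)
$$
is the density of a probability measure $\mu_a$ on $J^*$ with mean $a$. Put
$$
L(a)=\int f\,d\mu_a,\quad V_i(a)=\int(b_i-a_i)v_i(b)\,d\mu_a(b),\quad U_i(a)=\int(a_i-b_i)u_i(b)\,d\mu_a(b).
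$$
The function $L$ is affine, and $Z=(V,U)$ is a polynomial of degree at most two. The weights against which $u_i,v_i$ are integrated are mean-zero quadratics of bounded $L^2(J^*)$ norm. Hence $\|Z\|\le C\sqrt{e_J}$ on $J$.

Let $R(a)=\int G(a,b)\,d\mu_a(b)$ and $\Gamma(a)=\int(G(a,b)+G(b,a))\,d\mu_a(b)$. On $J$ we have
$$
f=L-\langle u,V\rangle+R,\qquad0\le R\le\Gamma=\langle w,Z\rangle,\qquad\Gamma_J\le Ce_J/\ell. \tag{14}
$$
In particular $|f-L|\le C\sqrt{e_J}$, and (12) gives
$$
\sup_J|f-\Pi_J^2f|\le C\sqrt{e_J}. \tag{15}
$$

For a dyadic square $I\subset J$, let $\delta_I=\sup_I\|\Pi_I^4w-w_J\|$. Note that $\delta_J\le C\sqrt{e_J}/\ell$. Since $Z$ is quadratic, $w$ may be replaced by $\Pi_I^4w$ inside the following projections. This gives
$$
\sup_I|\Pi_I^2\langle w-w_J,Z\rangle|+\sup_I|\Pi_I^2\langle u-u_J,V\rangle|\le C\sqrt{e_J}\,\delta_I. \tag{16}
$$
By (12), (14) and (16) with $I=J$, the quadratic
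$$\langle w_J,Z\rangle=\Pi_J^2\Gamma-\Pi_J^2\langle w-w_J,Z\rangle$$
is bounded by $Ce_J/\ell$ on $J$. Using (16) again, we get $\Gamma_I\le C(e_J/\ell+\sqrt{e_J}\,\delta_I)$ for every $I\subset J$.

By (12), the same bound holds for $|\Pi_I^2R|$. By (14) and (16), it then holds on $I$ for the distance between $\Pi_I^2f$ and the quadratic $L-\langle u_J,V\rangle$. Comparing $I$ with $J$ yields
$$
\sup_I|\Pi_I^2f-\Pi_J^2f|\le C(e_J/\ell+\sqrt{e_J}\,\delta_I). \tag{17}
$$

*Step 4: the partitions.* Let $\mathcal A_j$ consist of the maximal dyadic squares with $e_J\le C_04^{-j}$. These form nested finite partitions, and $\mathcal A_0=\{\Xi\}$. Put $f_j=\Pi_J^2f$ on $J\in\mathcal A_j$. The first bound in (11) follows from (15).

Let $\mathcal T_j$ be the set of strict ancestors of squares in $\mathcal A_j$. Then $\#\mathcal A_j=1+3\,\#\mathcal T_j$, and every $J\in\mathcal T_j$ has $e_J>C_04^{-j}$. Summing a geometric series for each $J$ and using (13) proves the second bound.

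For $J\in\mathcal A_j\setminus\mathcal A_{j+1}$, (17) gives
$$
\|f_{j+1}-f_j\|_{L^2(J)}^2\le Ce_J\Big(e_J+\sum_{I\in\mathcal A_{j+1},\,I\subset J}\big(e_I+|I|\,\|w_I-w_J\|^2\big)\Big).
$$
By martingale orthogonality, $\sum_I|I|\,\|w_I-w_J\|^2$ is at most the sum of $e_S$ over $S\in\mathcal T_{j+1}$ with $S\subset J$. Therefore
$$
4^j\|f_{j+1}-f_j\|_{L^2}^2\le C\sum_{S\in(\mathcal T_{j+1}\setminus\mathcal T_j)\cup(\mathcal A_{j+1}\setminus\mathcal A_j)}e_S.
$$
Each square occurs on the right for at most two values of $j$. The third bound follows from (13). $\square$

**Theorem 4.2.** *Let $s=2$ and $\kappa\le\kappa_0$, and let $P$ have a density on $\Xi$ bounded by $\bar p$. There is $c(\bar p)>0$ such that, for all $N\ge1$,*
$$
\frac{c(\bar p)}{\sqrt N}\le\mathbb E\,\mathbb D_\kappa(P_N,P)\le\mathbb E\,\widehat{\mathbb D}_\kappa(P_N,P)\le C\kappa^{-4}\sqrt{\frac{\bar p}N}.
$$

**Proof.** A partition into $n$ dyadic squares is described by a tree with fewer than $2n$ nodes, so there are at most $4^n$ such partitions. For each of them, equip the $6n$-dimensional space of piecewise quadratics with the norm
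$$
\|\varphi\|_{\mathcal A}=\sqrt{\bar pn/N}\,\|\varphi\|_{L^2}+(n/N)\sup_\Xi|\varphi|.
$$
Its unit ball has a $1/2$-net with at most $5^{6n}$ elements. For $t\ge1$, Bernstein's inequality gives
$$
\mathbb P\big(|(P_N-P)\varphi|>2t\|\varphi\|_{\mathcal A}\big)\le2e^{-tn}.
$$
Let $\Lambda$ be the supremum of $|(P_N-P)\varphi|/\|\varphi\|_{\mathcal A}$ over all partitions $\mathcal A$ and all nonzero piecewise quadratics on them. A union bound yields
$$\mathbb P(\Lambda>4t)\le2\sum_{n\ge1}(4\cdot5^6e^{-t})^n.$$
Hence $\mathbb E\Lambda\le C$.

Let $f$ be as in Lemma 4.1, with $f(0)=0$. Let $k\ge0$ be the least integer with $2^k\ge\sqrt N$, and write $n_j=\#\mathcal A_j$. By (11) and the Cauchy–Schwarz inequality,
$$
\sum_{j<k}\sqrt{n_{j+1}}\,\|f_{j+1}-f_j\|_{L^2}\le C,\qquad
\sum_{j<k}n_{j+1}\sup_\Xi|f_{j+1}-f_j|\le C\sqrt N.
$$
Moreover, $|f_0|\le C$ and $|f-f_k|\le CN^{-1/2}$. Telescoping and using $\bar p\ge1$, we obtain
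$$
|(P_N-P)f|\le C(1+\Lambda)\sqrt{\bar p/N}
$$
simultaneously for all such $f$. Proposition 2.4 and (7) give the upper bound.

For the lower bound, $\mathbb D_\kappa(P_N,P)\ge|\Delta|$, where $\Delta=(P_N-P)\xi_1$. The density bound gives $\mathbb E\Delta^2\ge1/(12\bar p^2N)$, and $\mathbb E\Delta^4\le C/N^2$. Hölder's inequality gives $\mathbb E|\Delta|\ge(\mathbb E\Delta^2)^{3/2}(\mathbb E\Delta^4)^{-1/2}$, which completes the proof. $\square$

**Remark 2.** For uniform $P$, every Fortet–Mourier distance between $P_N$ and $P$ has expected order $(\log N/N)^{1/2}$ by [15]. Theorem 4.2 therefore cannot be obtained by inserting $P_N$ into a Fortet–Mourier stability estimate. Its constant is also independent of the dimensions of both stages.

## 5. Concluding remarks

For normalized, uniformly well-posed programs with full random recourse on a cube, the Fortet–Mourier stability bound can be reversed over the class at the cost of one logarithm, and this cost is unavoidable. The cut transshipment distance describes the class up to constants when polyhedral cones are allowed. For bounded densities in the plane, the worst-case SAA error is free of the logarithm that appears in optimal matching.

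We have not determined whether the doubly logarithmic factor in Theorem 3.4 is necessary, that is, whether $\mathbb D_\kappa$ itself is equivalent to $\zeta_\square$. Nor have we optimized the dependence on $s$ and $\kappa$, or treated unbounded supports.
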